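\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Euclidean subspaces of proportional dimension in Lorentz spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $1\leq p<2$ and $D>1$, the largest dimension of a $D$-Euclidean subspace of an $n$-dimensional Lorentz space with exponent $p$, maximized over all weights, is $(1-D^{-2}+o(1))n$. For $D=1+\varepsilon$ this is of order $\varepsilon n$ rather than $\varepsilon^2n$, and for suitable weights random subspaces attain it. If $p$ may tend to $2$, there are Lorentz spaces far from Euclidean that split into two almost isometrically Euclidean halves, and the proportion $1/2$ is optimal among symmetric spaces.
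\end{abstract}

\section{Introduction}

The background to this paper is Milman's form of Dvoretzky's theorem \cite{Mil}, with the dependence on $\varepsilon$ found by Gordon \cite{Go1} and Schechtman \cite{Sch}. Throughout, $|\cdot|$ is the Euclidean norm, $X$ is a standard normal vector in $\R^n$, and $G$ is an $n\times k$ matrix with independent standard normal entries.

\begin{theorem}\label{milman}
Let $\|\cdot\|$ be a norm on $\R^n$, let $M=\E\|X\|$ and $b=\max_{|x|=1}\|x\|$, and let $0<\varepsilon<1$. If $k\leq d=c(M/b)^2\varepsilon^2$, then with probability at least $1-2e^{-d}$,
\begin{equation}\label{matrix}
(1-\varepsilon)M|x|\leq\|Gx\|\leq(1+\varepsilon)M|x|\qquad(x\in\R^k).
\end{equation}
\end{theorem}

Geometrically, this says that a random subspace is nearly Euclidean. For a subspace $E$ of $(\R^n,\|\cdot\|)$, let $\Delta(E)$ be its Banach--Mazur distance to Euclidean space. This is the least $D$ for which some quadratic form $Q$ on $E$ satisfies
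\begin{equation}\label{BM}
Q(x)\leq\|x\|^2\leq D^2Q(x)\qquad(x\in E).
\end{equation}
We call $E$ \emph{$D$-Euclidean} if $\Delta(E)\leq D$.

The dependence on $\varepsilon$ in Theorem \ref{milman} was improved for $\ell_p^n$ by Paouris, Valettas and Zinn \cite{PVZ}. Fresen \cite{Fr} (see also \cite{Fr2}) improved it for the Lorentz norms
\[
|x|_{\omega,p}=\Big(\sum_{i=1}^n\omega_ix_{[i]}^p\Big)^{1/p}.
\]
Here $\omega_1\geq\dots\geq\omega_n\geq0$, $\omega_1>0$, and $x_{[1]}\geq\dots\geq x_{[n]}$ are the numbers $|x_i|$ in order. For $\omega_i=i^{-r}$ and $p<2-2r$ the dimension in \cite{Fr} is $c_{r,p}\varepsilon^2n$, as in Theorem \ref{milman}. For $p<2$ and arbitrary weights, the Cauchy--Schwarz inequality shows that the dimension in \cite[Theorem 18]{Fr} never exceeds $C\varepsilon^2n$. This raises two questions.

\medskip
\noindent$\bullet$ Can a Lorentz space that is far from Euclidean have $(1+\varepsilon)$-Euclidean subspaces of dimension much larger than $\varepsilon^2n$?

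\noindent$\bullet$ How large can the dimension be if we may choose both the weights and the subspace?
\medskip

Euclidean subspaces of proportional dimension go back to Figiel, Lindenstrauss and Milman \cite{FLM} and to Kashin \cite{Ka}, who split $\ell_1^n$ into two orthogonal $C$-Euclidean halves. Garnaev and Gluskin \cite{GG} found, up to a constant factor, the best comparison between the $\ell_1$ and $\ell_2$ norms on a subspace of given codimension. For general norms, Klartag and Moshe \cite{KM} recently obtained polynomial dependence on $\varepsilon$ in Dvoretzky's theorem, in dimensions $k$ at most logarithmic in $n$. To our knowledge, neither question above has been answered before.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{For fixed $p<2$ and $\varepsilon>0$ and large $n$, the dimension $c\varepsilon^2n$ in the geometric conclusion of \cite{Fr} can be raised, by a suitable choice of weights, to $(1-(1+\varepsilon)^{-2}-o(1))n$. For small $\varepsilon$ this is about $2\varepsilon n$. No weights and no subspace, random or not, do asymptotically better.}}

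\section{What is new}

Let $k(n,p,D)$ be the largest $k$ such that, for some $\omega$, the space $(\R^n,|\cdot|_{\omega,p})$ has a $D$-Euclidean subspace of dimension $k$. The main result is Theorem \ref{main}, a non-asymptotic lower bound for the distortion of every subspace of every Lorentz space with $p<2$. Together with an example, it gives the following.

\begin{corollary}\label{limit}
For fixed $1\leq p<2$ and $D>1$,
\[
\lim_{n\to\infty}\frac{k(n,p,D)}{n}=1-\frac1{D^2}.
\]
The same holds for $p=p_n\in[1,2)$ provided that $(2-p_n)\ln\ln n\to\infty$.
\end{corollary}

The example takes its weights from the normal order statistics.

\begin{theorem}\label{example}
Let $n\geq3$, $1\leq p<2$ and $\omega_i=(\E X_{[i]})^{2-p}$. Give $\R^n$ the norm $|\cdot|_{\omega,p}$ and let $E$ be a uniformly distributed subspace of dimension $k$. Then $\Delta(\R^n)\geq c(n/\ln n)^{1/p-1/2}$, and the following hold.

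\noindent(i) If $Cn^{-1}\ln\ln n\leq\varepsilon\leq1$ and $k\leq c\varepsilon n$, then $\Delta(E)\leq1+\varepsilon$ with probability at least $1-Ce^{-c\varepsilon n}$.

\noindent(ii) If $t\geq C\sqrt{\ln\ln n}$, then with probability at least $1-Ce^{-ct^2}$,
\[
\frac1{\Delta(E)}\geq\sqrt{1-\frac kn}-\frac t{\sqrt n}.
\]
\end{theorem}

Theorem \ref{example} concerns the subspace $\mathrm{Range}(G)$ and does not improve the matrix inequality (\ref{matrix}). The gain comes from using the Euclidean structure inherited from $\R^n$ in place of the one transported by $G$.

The condition on $p_n$ in Corollary \ref{limit} cannot be weakened, as one sees on the line $p=2-2r$ singled out in \cite{Fr}. For a unit vector $x$, and for those $i$ with $x_{[i]}\neq0$, put $y_i=1/(ix_{[i]}^2)$. Then
\begin{equation}\label{y}
y_i\geq1,\qquad\sum_ix_{[i]}^2y_i\leq1+\ln n.
\end{equation}
If $\omega_i=i^{-r}$ and $p=2-2r$, then $|x|_{\omega,p}^p=\sum x_{[i]}^2y_i^r$ lies in $[1,(1+\ln n)^r]$ by Jensen's inequality. So if $(2-p_n)\ln\ln n$ is bounded, $k(n,p_n,D)=n$ for a fixed $D$.

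In that example the whole space is close to Euclidean. For the same range of $p$, however, the bound $1-D^{-2}$ also fails in spaces that are far from Euclidean. These can have an almost isometric Kashin decomposition.

\begin{theorem}\label{split}
Let $0<\varepsilon<1$. For infinitely many $n$ there are an exponent $p\in[1,2)$ with $2-p\leq\varepsilon^2/\ln\ln n$, a non-increasing sequence $\omega$, and a subspace $E\subset\R^n$ of dimension $n/2$, all explicit, such that
\[
(1-\varepsilon)|x|\leq|x|_{\omega,p}\leq(1+\varepsilon)|x|\qquad(x\in E\cup E^\perp),
\]
while $\Delta(\R^n)\geq n^{c\varepsilon^{14}/\ln\ln n}$.
\end{theorem}

The proportion $1/2$ is optimal, even in the larger class of \emph{symmetric} norms, meaning those invariant under permutations and sign changes of the coordinates.

\begin{theorem}\label{general}
For every symmetric norm on $\R^n$ and every subspace $E$ of dimension $k\geq1$,
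\[
\frac1{\Delta(E)}\leq\frac1{\Delta(\R^n)}+\sqrt{\frac{n-k}k}.
\]
In particular, if $\Delta(E)\leq1+\varepsilon$ and $k\geq(\frac12+2\varepsilon)n$, then $\Delta(\R^n)\leq1/\varepsilon$.
\end{theorem}

Two matters are left open. First, the error term in Theorem \ref{main} decays slowly, so we do not prove that Theorem \ref{example}(i) is optimal when $\varepsilon$ tends to $0$ quickly with $n$. Second, for symmetric spaces with $\Delta(\R^n)\to\infty$ and fixed $D>1$, our results only place the best asymptotic proportion between $\max\{1/2,1-D^{-2}\}$ and $1-(1+D^2)^{-1}$.

\section{The Gaussian tools}

Besides Gaussian concentration and the Gaussian Poincar\'e inequality, we use two theorems. The first is due to Schechtman \cite{Sch}, and appears in this form as \cite[Theorem 7]{Fr}.

\begin{theorem}\label{sch}
Let $f:\R^n\to\R$ be $1$-Lipschitz, $t>0$ and $k\leq ct^2$. With probability at least $1-2e^{-ct^2}$, we have $|f(G\theta)-\mathbb{M}f(X)|\leq t$ for all $\theta\in S^{k-1}$, where $\mathbb M$ is the median.
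\end{theorem}

The second is Gordon's escape theorem \cite[Corollary 3.4]{Go2}. We have inserted the fact that a standard normal vector in $\R^m$ has expected length at least $\sqrt m-1$.

\begin{theorem}\label{escape}
Let $S\subset S^{n-1}$ be closed, let $t>0$, and suppose that $\E\max_{x\in S}\langle X,x\rangle\leq\sqrt{n-k}-1-t$. Then a uniformly distributed subspace of dimension $k$ misses $S$ with probability at least $1-\frac72e^{-t^2/18}$.
\end{theorem}

\section{Key ideas}

In Theorem \ref{example} the weights are chosen so that $|x|_{\omega,p}/|x|$ is maximal at the typical shape of a Gaussian vector. Fluctuations about a maximum are of second order, which turns $\sqrt{k/n}$ into $k/n$. For $p=1$ this ratio is a version of the Shapiro--Francia statistic \cite{SF}. Once the weights are chosen, the theorem follows quickly from the tools above.

Most of the work is in the converse. Suppose for the moment that the orthogonal projection $P$ onto $E$ has constant diagonal $k/n$. We compare $PX$ with $P\xi$, where $\xi$ is a sparse random vector with identity covariance. No quadratic form can distinguish these two vectors on average. However, a proportion at least $k/n$ of the squared length of $P\xi$ sits in a few large coordinates. The rest is, as far as a symmetric norm can tell, no larger than $\sqrt{1-k/n}\,PX$. It remains to choose the sparsity so that the Lorentz norm ignores the large coordinates. We do this with Hilbert's inequality, which is where $(2-p)\ln\ln n$ comes from. A change of density removes the assumption on the diagonal.

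For Theorem \ref{split} we build an orthogonal involution $U$ that, roughly speaking, multiplies or divides the support size of a sparse vector by a fixed factor $q$. We then multiply the weights $i^{-r}$ by a factor that oscillates in $\log_qi$ with period $2$. On an eigenvector of $U$ the oscillation cancels. Slow oscillation of this sort is familiar from Orlicz sequence spaces \cite{LT}.

\section{Notation and conventions}

We write $C,c$ for positive universal constants, which need not be the same in different places. Let $x^*=(x_{[i]})_1^n$ and $\mathbf 1=(1,\dots,1)$. The map $x\mapsto x^*$ is $1$-Lipschitz. Multiplying $\omega$ by a constant does not affect $\Delta$, so we normalize $\omega$ as convenient. When a norm has been fixed, $b$ is as in Theorem \ref{milman}, and for a random vector $Y$ we set
\[
N(Y)=(\E\|Y\|^2)^{1/2}.
\]
If $\Pi$ is a uniformly distributed signed permutation matrix, then for any $n\times n$ matrix $T$,
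\begin{equation}\label{average}
\E\,\Pi^{-1}T\Pi=n^{-1}\mathrm{tr}(T)I.
\end{equation}
Averaging $Q$ in (\ref{BM}) therefore gives the standard formula $\Delta(\R^n)=b/\min_{|x|=1}\|x\|$ for a symmetric norm. We also use Ky Fan's dominance principle: if $\sum_{i\leq j}x_{[i]}\leq\sum_{i\leq j}y_{[i]}$ for all $j$, then $\|x\|\leq\|y\|$ for every symmetric norm.

\section{Lemmas}

The first lemma is known; see Bobkov and Ledoux \cite{BL}. Song \cite{So} has used an estimate of the same kind in the study of permutation invariant sets. We include a short proof.

\begin{lemma}\label{variance}
For $n\geq3$, $\E|X^*-\E X^*|^2\leq C\ln\ln n$.
\end{lemma}

\begin{proof}
Let $\Psi$ be the inverse of $x\mapsto-\ln\mathbb P\{|X_1|>x\}$. The usual bounds for Mills' ratio give $\Psi'(s)\leq C(1+s)^{-1/2}$, and hence
\[
|\Psi(s)-\Psi(u)|\leq C|s-u|(1+u)^{-1/2}\qquad(s,u\geq0).
\]
We may write $X_{[i]}=\Psi(Y_i)$, where $Y_i$ is the $i$th largest of $n$ independent standard exponential variables. By R\'enyi's representation, $Y_i$ has mean $\sum_{j=i}^nj^{-1}\geq\ln(n/i)$ and variance $\sum_{j=i}^nj^{-2}\leq2/i$. Taking $u=\E Y_i$ gives $\mathrm{Var}\,X_{[i]}\leq C/(i\ln(en/i))$. Now sum over $i$.
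\end{proof}

\begin{lemma}\label{trace}
Let $\|\cdot\|$ be symmetric, let $E$ have dimension $\lambda n\geq1$, and let $Q$ and $D$ satisfy (\ref{BM}). Let $P$ be the orthogonal projection onto $E$ and put $\tau=(n^{-1}\E Q(PX))^{1/2}$. Then
\[
\tau\geq\frac{\lambda b}D,\qquad\|\mathbf 1\|\geq\frac{\lambda^2b\sqrt n}{7D^2}.
\]
\end{lemma}

\begin{proof}
Let $|z|=1$. By (\ref{average}), $\E Q(P\Pi z)=\tau^2$ and
\[
\lambda\|z\|=\|\E\,\Pi^{-1}P\Pi z\|\leq\E\|P\Pi z\|\leq D\tau.
\]
This is the first inequality. Jensen's inequality gives $N(PX)\leq N(X)$. Split the coordinates of $X$ at height $R$ and use $\E X_1^21_{\{|X_1|>R\}}\leq3R^{-2}$ to obtain
\[
\lambda b\sqrt n/D\leq\tau\sqrt n\leq N(X)\leq R\|\mathbf 1\|+b\sqrt{3n}/R.
\]
The choice $R=2\sqrt3D/\lambda$ gives the second inequality.
\end{proof}

A Lorentz norm with $\omega_1=1$ has $b\geq1$ and $\|\mathbf 1\|\leq n^{1/p}$. So $k(n,p,D)=o(n)$ for fixed $p>2$ and $D$, which is why we only consider $p<2$.

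Now let $\|\cdot\|$ be a symmetric norm with $b=1$, and define
\[
\Gamma(\sigma)=N\big((\sigma_iX_i)_1^n\big)\qquad(\sigma\in\R^n).
\]
This is again a symmetric norm, so it is non-decreasing in each $|\sigma_i|$. Jensen's inequality and averaging over permutations give
\begin{equation}\label{Gamma}
\sqrt{\frac2\pi}\,\frac{\|\mathbf 1\|}n\sum_{i=1}^n|\sigma_i|\leq\Gamma(\sigma)\leq|\sigma|.
\end{equation}
The next lemma says that the correlations of a Gaussian vector matter little to a symmetric norm.

\begin{lemma}\label{marginals}
Let $n\geq3$ and let $\|\cdot\|$ be symmetric with $b=1$. Let $Y$ be a centered Gaussian vector whose covariance matrix has operator norm at most $K^2$, and let $\sigma_i^2=\E Y_i^2$. Then
\[
|N(Y)-\Gamma(\sigma)|\leq CKn^{1/4}\sqrt{\ln n}.
\]
\end{lemma}

\begin{proof}
Let $Y'=(\sigma_iX_i)_1^n$, which satisfies the same hypotheses. For $u\in[0,\infty]$ put $F_x(u)=\sum_i(|x_i|-u)_+$. Then $F_Y(u)$ and $F_{Y'}(u)$ have the same mean $F(u)$, which decreases continuously from $F(0)\leq nK$ to $0$. Choose $0=u_0\leq\dots\leq u_n=\infty$ with $F(u_j)-F(u_{j+1})\leq K$. Since $F_x(u)$ is $\sqrt n$-Lipschitz in $x$, Gaussian concentration gives
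\[
\E\max_j|F_Y(u_j)-F(u_j)|\leq CK\sqrt{n\ln n}.
\]
By monotonicity, the supremum over all $u$ exceeds this maximum by at most $K$. The same applies to $Y'$. Therefore $T=\sup_u|F_Y(u)-F_{Y'}(u)|$ satisfies $\E T\leq CK\sqrt{n\ln n}$.

Since $\sum_{i\leq j}x_{[i]}=\min_{u\geq0}(ju+F_x(u))$, we have for every $j$
\[
\sum_{i\leq j}Y_{[i]}\leq\sum_{i\leq j}Y'_{[i]}+\min\{T,jY_{[1]}\}.
\]
The last term is the $j$th partial sum of a non-negative non-increasing vector $y$ with $|y|^2\leq TY_{[1]}$. By dominance,
\[
\|Y\|\leq\|(Y')^*+y\|\leq\|Y'\|+(TY_{[1]})^{1/2}.
\]
As $\E Y_{[1]}\leq CK\sqrt{\ln n}$, the Cauchy--Schwarz inequality gives $\E\|Y\|\leq\E\|Y'\|+CKn^{1/4}\sqrt{\ln n}$. The roles of $Y$ and $Y'$ can be exchanged. Finally, $0\leq N(Y)-\E\|Y\|\leq K$ by the Poincar\'e inequality, and likewise for $Y'$.
\end{proof}

The following change of density is a constrained form of the determinant argument behind radial isotropic position \cite{Ba,Fo}. The constraint keeps the resulting matrix from degenerating.

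\begin{lemma}\label{density}
Let $E\subset\R^n$ have dimension $k=\lambda n$, and let $0<\mu<\lambda$ and $0<\eta<1$. There is an $n\times n$ matrix $A$, with range $E$ and operator norm at most $1$, whose row lengths $\sigma_i=(\sum_jA_{ij}^2)^{1/2}$ satisfy
\[
\sum_{i=1}^n\sigma_i^2\geq(\lambda-\mu)n,\qquad A_{ii}^2\geq\mu\sigma_i^2-\eta\quad(1\leq i\leq n).
\]
\end{lemma}

\begin{proof}
Let the columns of $V$ be an orthonormal basis of $E$. Choose $W=\mathrm{diag}(w_1,\dots,w_n)$, with $1\leq w_i\leq1/\eta$, to minimize
\[
\ln\det(V^TWV)-\mu\sum_i\ln w_i.
\]
Put $B=V(V^TWV)^{-1}V^T$ and $h_i=w_iB_{ii}$. The matrix $W^{1/2}BW^{1/2}$ is an orthogonal projection of rank $k$, so $0\leq h_i\leq1$ and $\sum h_i=k$. The derivative of the minimized function with respect to $\ln w_i$ is $h_i-\mu$. Hence $h_i\geq\mu$ if $w_i<1/\eta$, and $h_i\leq\mu$ if $w_i>1$.

Let $A=BW^{1/2}$. Then $AA^T=BWB=B$, which has operator norm at most $1$ because $V^TWV\succeq I$. Also $\sigma_i^2=B_{ii}=h_i/w_i$ and $A_{ii}^2=h_i\sigma_i^2$. If $w_i<1/\eta$ then $A_{ii}^2\geq\mu\sigma_i^2$, and otherwise $\sigma_i^2\leq\eta$. This proves the second inequality. For the first,
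\[
\sum_i\sigma_i^2\geq\sum_{i:\,w_i=1}h_i=k-\sum_{i:\,w_i>1}h_i\geq k-\mu n.
\]
\end{proof}

The last lemma will select the sparsity. We extend a finite sequence $(\omega_i)$ to a function on $(0,\infty)$ by $\omega(y)=\omega_{\lceil y\rceil}$, with value $0$ beyond the end of the sequence.

\begin{lemma}\label{hilbert}
Let $0<r\leq1/2$, $p=2-2r$, $\sum_{i=1}^n\omega_i^{1/r}=1$ and $0<\eta<1$. Let $(\alpha_l)$ be a finite sequence in $[0,1]$ with $\sum\alpha_l^2\leq n$. For $\rho>0$ put
\[
J_1(\rho)=\frac1n\sum_l\alpha_l^2\,1_{\{\eta\rho<\alpha_l^2<\rho/\eta\}},\qquad J_2(\rho)=\frac{\rho^r}{n^{p/2}}\int_0^\infty\alpha(y)^p\omega(\rho y)\,dy.
\]
Then
\[
\int_1^\infty\big(J_1(e^{-t})+J_2(e^{-t})\big)\frac{dt}t\leq2\ln\frac1\eta+\frac4r.
\]
\end{lemma}

\begin{proof}
Each $\alpha_l$ contributes to $J_1(e^{-t})$ only on an interval of length $2\ln(1/\eta)$, which accounts for the first term. For $J_2$, define
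\[
f(u)=\big(e^u\alpha(ne^u)^2\big)^{1-r},\qquad g(s)=(ne^{-s})^r\omega(ne^{-s}).
\]
Then $\int_\R f^{1/(1-r)}\leq1$, $\int_\R g^{1/r}=1$, and $g(s)=0$ for $s<0$. The substitution $y=ne^u$ gives
\[
J_2(e^{-t})=\int_\R f(u)g(t-u)\,du.
\]
By Hilbert's inequality with the conjugate exponents $1/(1-r)$ and $1/r$ \cite[Theorem 316]{HLP}, the range $u\geq0$ contributes at most
\[
\int_0^\infty\!\!\int_0^\infty\frac{f(u)g(s)}{u+s}\,du\,ds\leq\frac\pi{\sin\pi r}\|f\|_{1/(1-r)}\|g\|_{1/r}\leq\frac2r.
\]
For $u<0$ we have $f(u)\leq e^{u/2}$, and H\"older's inequality gives
\[
\int_1^\infty g(t-u)\frac{dt}t\leq\Big(\frac{1-r}r\Big)^{1-r}\leq\frac1r.
\]
So this range also contributes at most $2/r$.
\end{proof}

\section{Order statistics as weights}

\begin{proof}[Proof of Theorem \ref{example}]
Let $m=\E X^*$ and $a=m/|m|$, and note that $c\sqrt n\leq|m|\leq\sqrt n$. Normalize the weights to $\omega_i=a_i^{2-p}$. Then $|x|_{\omega,p}$ is the $L_p$ norm of $i\mapsto x_{[i]}/a_i$ with respect to the probability measure $(a_i^2)_1^n$. Comparison with the $L_1$ and $L_2$ norms gives
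\begin{equation}\label{sandwich}
\langle a,x^*\rangle\leq|x|_{\omega,p}\leq|x|.
\end{equation}
We have $|a|_{\omega,p}=1$ and $|e_1|_{\omega,p}=a_1^{2/p-1}$, where $a_1\leq C\sqrt{(\ln n)/n}$. This gives the bound for $\Delta(\R^n)$.

\medskip
(i) Let $f(x)=(|x|^2-\langle a,x^*\rangle^2)^{1/2}$. This is the distance from $x^*$ to the line $\R a$, so $f$ is $1$-Lipschitz and $f(X)\leq|X^*-m|$. Put $t=\sqrt{\varepsilon n}/16$. By Lemma \ref{variance} and the assumption on $\varepsilon$, $\mathbb Mf(X)\leq t$. Also $\mathbb M|X|\geq\sqrt n/2$.

Apply Theorem \ref{sch} to $f$ and to $|\cdot|$. With the stated probability,
\[
f(G\theta)\leq\sqrt{\varepsilon n}/8,\qquad|G\theta|\geq\sqrt n/4\qquad(\theta\in S^{k-1}).
\]
On the uniformly distributed subspace $E=\mathrm{Range}(G)$ we then have
\[
\langle a,x^*\rangle\geq(1-\varepsilon/4)^{1/2}|x|\geq(1+\varepsilon)^{-1}|x|,
\]
and (\ref{sandwich}) completes the argument.

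\medskip
(ii) Let $\beta=\sqrt{1-k/n}-t/\sqrt n$ and $S=\{x\in S^{n-1}:\langle a,x^*\rangle\leq\beta\}$. By (\ref{sandwich}) it is enough to show that $E$ misses $S$, and we may assume $S\neq\emptyset$. For $x\in S$,
\[
\langle X,x\rangle\leq\langle X^*,x^*\rangle\leq\beta\sqrt n+|X^*-m|.
\]
By Lemma \ref{variance} and the assumption on $t$, the right side has expectation at most $\sqrt{n-k}-1-t/2$. Now apply Theorem \ref{escape}.
\end{proof}

\section{The main result and its proof}

\begin{theorem}\label{main}
There is a universal constant $C$ with the following property. Let $n\geq3$ and $1\leq p<2$, and let $\omega$ be any non-increasing non-negative sequence with $\omega_1>0$. Then every subspace $E$ of $(\R^n,|\cdot|_{\omega,p})$ of dimension $k\geq1$ satisfies
\[
\frac kn\leq1-\frac1{\Delta(E)^2}+C\big((2-p)\ln\ln n\big)^{-1/70}.
\]
\end{theorem}

\begin{proof}
Write $\|\cdot\|=|\cdot|_{\omega,p}$ and $r=1-p/2$. Normalize so that $\sum\omega_i^{1/r}=1$. Then $b=1$, by H\"older's inequality and its equality case. Put
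\[
\lambda=\frac kn,\qquad D=\Delta(E),\qquad\gamma=\lambda-1+D^{-2},\qquad\eta=(r\ln\ln n)^{-1/7}.
\]
We must show that $\gamma\leq C\eta^{1/10}$. Note that $\gamma\leq\min\{\lambda,D^{-2}\}\leq1$. So we may assume that $\gamma>0$ and that $\eta$ is smaller than a suitable universal constant. Since $\eta^{-7}\leq\ln\ln n$, the dimension $n$ is then large, and
\begin{equation}\label{negligible}
\eta^{-1/2}n^{3/8}\sqrt{\ln n}\leq\sqrt{\eta n}.
\end{equation}

\noindent\textbf{Step 1: two random vectors in $E$.} Take $A$ and $\sigma$ from Lemma \ref{density} with $\mu=\lambda-\gamma/2$. All rows and columns of $A$ have length at most $1$. In particular $\sum\sigma_i\geq\sum\sigma_i^2\geq\gamma n/2$, so (\ref{Gamma}) and Lemma \ref{trace} give
\begin{equation}\label{big}
\Gamma(\sigma)\geq c\gamma\lambda^2D^{-2}\sqrt n\geq c\gamma^4\sqrt n.
\end{equation}

Let $\alpha_1\geq\dots\geq\alpha_{n^2}$ be the numbers $|A_{ij}|$ in order, and apply Lemma \ref{hilbert}. The interval $[1,\frac18\ln n]$ has measure at least $\frac12\ln\ln n$ with respect to $dt/t$. Hence there is $\rho\in[n^{-1/8},e^{-1}]$ with
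\begin{equation}\label{rho}
J_1(\rho)+J_2(\rho)\leq\Big(8+2\ln\frac1\eta\Big)\eta^7\leq\eta^6.
\end{equation}

Let $\delta_1,\dots,\delta_n$ be independent $\{0,1\}$-valued variables of mean $\rho$, independent of $X$, and set $\xi_j=\rho^{-1/2}\delta_jX_j$. The vectors $AX$ and $A\xi$ lie in $E$, are centered, and have the same covariance. For $Q$ as in (\ref{BM}) we therefore have $\E Q(AX)=\E Q(A\xi)$, and so $N(AX)\leq DN(A\xi)$. By Lemma \ref{marginals} and (\ref{negligible}),
\begin{equation}\label{lower}
D^{-1}\Gamma(\sigma)\leq N(A\xi)+C\sqrt{\eta n}.
\end{equation}

Write $A=A'+A''+A'''$. Here $A'$ keeps the entries with $A_{ij}^2\leq\eta\rho$, $A'''$ keeps those with $A_{ij}^2\geq\rho/\eta$, and $A''$ keeps the rest. The middle part is negligible by (\ref{rho}):
\begin{equation}\label{medium}
N(A''\xi)^2\leq\E|A''\xi|^2=nJ_1(\rho)\leq\eta n.
\end{equation}

\noindent\textbf{Step 2: the small entries.} The non-zero entries of $A-A'$ exceed $\sqrt{\eta\rho}$ in absolute value. So its rows and columns have $\ell_1$ norm at most $(\eta\rho)^{-1/2}$, and by Schur's test the same bound holds for its operator norm. Thus $A'$ has operator norm at most $2(\eta\rho)^{-1/2}$.

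Conditionally on $(\delta_j)$, the vector $A'\xi$ is Gaussian and satisfies the hypothesis of Lemma \ref{marginals} with $K=2\eta^{-1/2}\rho^{-1}\leq2\eta^{-1/2}n^{1/8}$. Its coordinates have conditional standard deviations
\[
s_i=\Big(\rho^{-1}\sum_j(A'_{ij})^2\delta_j\Big)^{1/2}.
\]
Let $\beta_i=(\E s_i^2)^{1/2}$, so that $\beta_i^2=\sum_j(A'_{ij})^2$. Then
\[
\beta_i^2\,\E(s_i-\beta_i)^2\leq\mathrm{Var}(s_i^2)\leq\rho^{-1}\sum_j(A'_{ij})^4\leq\eta\beta_i^2.
\]
Since $s_i=0$ when $\beta_i=0$, it follows that $\E|s-\beta|^2\leq\eta n$.

The diagonal entry $A_{ii}$ is either omitted from $A'$ or has square at most $\eta$. By Lemma \ref{density},
\[
\beta_i^2\leq\sigma_i^2-A_{ii}^2+\eta\leq(1-\mu)\sigma_i^2+2\eta.
\]
Consequently $\Gamma(s)\leq\sqrt{1-\mu}\,\Gamma(\sigma)+\sqrt{2\eta n}+|s-\beta|$. Apply Lemma \ref{marginals} conditionally, take the $L_2$ norm over $(\delta_j)$, and use (\ref{negligible}). The result is
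\begin{equation}\label{small}
N(A'\xi)\leq\sqrt{1-\mu}\,\Gamma(\sigma)+C\sqrt{\eta n}.
\end{equation}

\noindent\textbf{Step 3: the large entries.} Let $R=\eta^{-1/2}$. Let $\chi_{ij}$ be the indicator of the event that $|X_j|\leq R$ and that $\delta_l=0$ for all $l\neq j$ with $A'''_{il}\neq0$. Define
\[
Z_i=\sum_jA'''_{ij}\xi_j\chi_{ij}.
\]
A row of $A'''$ has at most $\eta/\rho$ non-zero entries, so $\E\xi_j^2(1-\chi_{ij})\leq3R^{-2}+\eta=4\eta$. For fixed $i$ the variables $\xi_j(1-\chi_{ij})$ are orthogonal, because the $\chi_{ij}$ do not depend on the signs of the coordinates of $X$. Hence
\begin{equation}\label{collision}
\E|A'''\xi-Z|^2\leq4\eta n.
\end{equation}

At most one term in the sum defining $Z_i$ is non-zero. This lets us compare $Z$ with the disjoint sum of its terms, in the spirit of \cite{JS}. Writing $\nu(h)=\#\{l:\alpha_l>h\}$, we have
\[
\E\,\#\{i:|Z_i|>h\}\leq\rho\,\nu(h\sqrt\rho/R).
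\]
The function $\Omega(y)=\int_0^y\omega$ is concave and non-decreasing, and
\[
\|x\|^p=\int_0^\infty\Omega\big(\#\{i:|x_i|>h\}\big)\,d(h^p).
\]
By Jensen's inequality and Fubini's theorem,
\[
\E\|Z\|^p\leq\frac{R^p}{\rho^{p/2}}\int_0^\infty\Omega(\rho\nu(h))\,d(h^p)=R^p\rho^r\int_0^\infty\alpha(y)^p\omega(\rho y)\,dy.
\]
The right side is $R^pn^{p/2}J_2(\rho)$. So (\ref{rho}) and $1\leq p<2$ give $\E\|Z\|\leq R\eta^3\sqrt n$.

We also have $\|Z\|^2\leq|Z|^2\leq R^2\rho^{-1}\sum_j\delta_j$, whence $\E\|Z\|^4\leq R^4(n^2+n/\rho)\leq2R^4n^2$. By H\"older's inequality,
\[
\E\|Z\|^2\leq(\E\|Z\|)^{2/3}(\E\|Z\|^4)^{1/3}\leq2R^2\eta^2n=2\eta n.
\]
Together with (\ref{collision}) this gives
\begin{equation}\label{large}
N(A'''\xi)\leq4\sqrt{\eta n}.
\end{equation}

\noindent\textbf{Step 4: conclusion.} Inserting (\ref{medium}), (\ref{small}) and (\ref{large}) into (\ref{lower}), we find
\[
\big(D^{-1}-\sqrt{1-\mu}\big)\Gamma(\sigma)\leq C\sqrt{\eta n}.
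\]
Since $1-\mu=D^{-2}-\gamma/2$ and $D\geq1$, the first factor is at least $\gamma/4$. By (\ref{big}), $\gamma^5\leq C\sqrt\eta$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{limit}]
The upper bound is Theorem \ref{main}. For the lower bound, fix $0<\lambda<1-D^{-2}$ and apply Theorem \ref{example}(ii) with $k=\lfloor\lambda n\rfloor$ and $t=n^{1/4}$.
\end{proof}

\section{General symmetric norms, and exponents near $2$}

\begin{proof}[Proof of Theorem \ref{general}]
Use the notation of Lemma \ref{trace} with $D=\Delta(E)$, and let $z$ minimize the norm on $S^{n-1}$. By (\ref{average}), $\E|(P-\lambda I)\Pi z|^2=\lambda(1-\lambda)$. Therefore
\[
\frac{\lambda b}D\leq\tau\leq N(P\Pi z)\leq\lambda\|z\|+b\sqrt{\lambda(1-\lambda)}.
\]
Divide by $\lambda b$. For the last assertion, $\lambda\geq\frac12+2\varepsilon$ implies $\sqrt{(1-\lambda)/\lambda}\leq1-2\varepsilon$, while $1/D\geq1-\varepsilon$.
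\end{proof}

We now construct the example in Theorem \ref{split}. Fix an integer $L\geq4$, let $q$ be an integer that is sufficiently large in terms of $L$, and put
\[
s=L^5,\qquad n=(2q)^s.
\]
Let $F$ be the $q\times q$ Hartley matrix, $F_{jl}=q^{-1/2}(\cos(2\pi jl/q)+\sin(2\pi jl/q))$. It is symmetric and orthogonal, and its entries are at most $\sqrt{2/q}$ in absolute value. Define
\[
H=\begin{pmatrix}0&F\\F&0\end{pmatrix},\qquad S=\begin{pmatrix}I&0\\0&-I\end{pmatrix},
\]
\[
U_j=S^{\otimes(j-1)}\otimes H\otimes I^{\otimes(s-j)},\qquad U=\frac1{\sqrt s}\sum_{j=1}^sU_j.
\]
This is the Jordan--Wigner construction, which for $q=1$ gives Huang's signed adjacency matrix of the cube \cite{Hu}, up to normalization. The $U_j$ are symmetric anticommuting involutions of trace $0$, so $U$ is a symmetric involution of trace $0$. Its two eigenspaces are our $E$ and $E^\perp$.

Index the coordinates of $\R^n$ by $\{1,\dots,2q\}^s$. A \emph{line in direction $j$} is a set of $2q$ indices that differ only in the $j$th place. On each such line $U_j$ acts as $H$ or $-H$.

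For $h\geq0$ let
\[
v(h)=(1-h/L)_+\cos\pi h.
\]
Then $|v|\leq1$, $v$ is $4$-Lipschitz, $v=0$ on $[L,\infty)$, and $|v(h)+v(h+1)|\leq1/L$. For a vector $x$ with $|x|\leq1$, let $\varphi(x)$ have coordinates $x_uv(\log_qx_u^{-2})$, understood as $0$ when $x_u=0$.

\begin{lemma}\label{line}
Let $y\in\R^{2q}$ with $|y|\leq1$. On the support of $y$ put $t_u=\log_q(|y|^2/y_u^2)\geq0$, and let $e(y)=\sum_uy_u^2t_u$. Then
\[
|\langle\varphi(y),Hy\rangle|\leq Le(y)+\frac CL|y|\sqrt{e(y)}+Cq^{-1/(2L)}|y|^2.
\]
\end{lemma}

\begin{proof}
Divide the support into sets $I_0,I_1,I_2,I_3$ according to whether $t_u$ lies in
\[
[0,\tfrac1L],\qquad(\tfrac1L,1-\tfrac2L],\qquad(1-\tfrac2L,1+\tfrac1L],\qquad(1+\tfrac1L,\infty).
\]
Let $y^{(j)}$ be the restriction of $y$ to $I_j$, and let $T_{jl}=\langle\varphi(y^{(j)}),Hy^{(l)}\rangle$. We must bound the sum of these sixteen terms. The terms with $j,l\geq1$ have a sum of absolute value at most $|y-y^{(0)}|^2\leq Le(y)$.

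We have $\#I_0\leq q^{1/L}$ and $\#(I_0\cup I_1)\leq q^{1-2/L}$. So the block of $H$ indexed by $I_0\times(I_0\cup I_1)$ has Hilbert--Schmidt norm at most $\sqrt2q^{-1/(2L)}$. Also $|y^{(3)}|^2\leq2q\cdot q^{-1-1/L}|y|^2$. Hence each of $T_{00},T_{01},T_{10},T_{03},T_{30}$ is at most $\sqrt2q^{-1/(2L)}|y|^2$ in absolute value.

The last two terms nearly cancel. Let $h=\log_q|y|^{-2}$, so that $\varphi(y)_u=y_uv(h+t_u)$. On $I_0$ we have $|v(h+t_u)-v(h)|\leq4/L$, and on $I_2$ we have $|v(h+t_u)+v(h)|\leq9/L$. Since $H$ is symmetric,
\[
T_{02}+T_{20}=\langle\varphi(y^{(0)})-v(h)y^{(0)},Hy^{(2)}\rangle+\langle\varphi(y^{(2)})+v(h)y^{(2)},Hy^{(0)}\rangle.
\]
This is at most $13L^{-1}|y||y^{(2)}|$ in absolute value, and $|y^{(2)}|^2\leq2e(y)$.
\end{proof}

\begin{lemma}\label{cancel}
If $q$ is sufficiently large, then $|\langle\varphi(x),Ux\rangle|\leq C/\sqrt L$ for every $x\in S^{n-1}$.
\end{lemma}

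\begin{proof}
Let $x'$ keep those coordinates of $x$ with $x_u^2\geq q^{-L-2}$. Then $\varphi(x)=\varphi(x')$, and this vector has at most $q^L$ non-zero coordinates. So $U\varphi(x)$ has at most $sq^{L+1}$ non-zero coordinates and length at most $1$. It follows that
\[
|\langle\varphi(x),U(x-x')\rangle|\leq\sqrt{s/q}.
\]
We may assume $x'\neq0$. Let $\zeta=(\zeta_1,\dots,\zeta_s)$ be a random index that equals $u$ with probability $(x'_u)^2/|x'|^2$. It takes at most $q^{L+2}$ values. Write $x'_\ell$ for the restriction of $x'$ to a line $\ell$, and $\mathrm{Ent}$ for Shannon entropy to base $q$. Summing over the lines in all $s$ directions,
\[
\sum_\ell e(x'_\ell)=|x'|^2\sum_{j=1}^s\mathrm{Ent}\big(\zeta_j\mid(\zeta_i)_{i\neq j}\big)\leq\sum_{j=1}^s\mathrm{Ent}\big(\zeta_j\mid(\zeta_i)_{i<j}\big)=\mathrm{Ent}(\zeta)\leq L+2.
\]
(This is the argument for Han's inequality.) Also $\sum_\ell|x'_\ell|^2\leq s$. By Lemma \ref{line} and the Cauchy--Schwarz inequality,
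\[
|\langle\varphi(x'),Ux'\rangle|\leq\frac1{\sqrt s}\Big(L(L+2)+\frac CL\sqrt{s(L+2)}+Csq^{-1/(2L)}\Big).
\]
Since $s=L^5$, the lemma follows for large $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{split}]
Set
\[
r=\frac1{L\ln\ln n},\qquad p=2-2r,\qquad w=1+\frac1L-v,\qquad m=\lfloor q^{1/L}\rfloor,
\]
and define
\[
\psi(t)=t^{-r}w(\log_qt)\quad(t\geq1),\qquad\omega_i=\psi(\max\{i,m\}).
\]
The function $w$ is $4$-Lipschitz with values in $[1/L,3]$. So the derivative of $\ln\psi$ with respect to $\ln t$ is at most $-r+4L/\ln q$ almost everywhere. This is negative for large $q$, because $\ln\ln n=\ln(s\ln2q)$. Thus $\omega$ is non-increasing. Since $w\leq5/L$ on $[0,1/L]$, we have for all $i$
\begin{equation}\label{weights}
0\leq i^r\omega_i\leq3,\qquad|i^r\omega_i-w(\log_qi)|\leq5/L.
\end{equation}

Let $|x|=1$ and let $y_i$ be as in (\ref{y}). Then
\[
|x|_{\omega,p}^p=\sum_ix_{[i]}^2\,(i^r\omega_i)\,y_i^r,\qquad\log_qx_{[i]}^{-2}=\log_qi+\log_qy_i.
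\]
By (\ref{y}) and Jensen's inequality, for large $q$,
\[
\sum_ix_{[i]}^2(y_i^r-1)\leq(1+\ln n)^r-1\leq\frac CL,\qquad\sum_ix_{[i]}^2\log_qy_i\leq\log_q(1+\ln n)\leq\frac1L,
\]
and all terms in these sums are non-negative. So in the formula for $|x|_{\omega,p}^p$ we may replace $y_i^r$ by $1$, then $i^r\omega_i$ by $w(\log_qi)$, and then $\log_qi$ by $\log_qx_{[i]}^{-2}$. In view of (\ref{weights}), each replacement costs at most $C/L$. This gives
\[
\big||x|_{\omega,p}^p-1+\langle\varphi(x),x\rangle\big|\leq C/L.
\]
If $x\in E\cup E^\perp$ then $Ux=\pm x$, and Lemma \ref{cancel} yields $\big||x|_{\omega,p}^p-1\big|\leq C/\sqrt L$. Take $L=\lceil C'\varepsilon^{-2}\rceil$ with $C'$ a large universal constant. Then $\big||x|_{\omega,p}-1\big|\leq\varepsilon$ and $2-p\leq\varepsilon^2/\ln\ln n$.

Finally $\omega_1=\dots=\omega_m$, so the first $m$ coordinates span an isometric copy of $\ell_p^m$. For large $q$ we have $m\geq n^{1/(2Ls)}$, and therefore
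\[
\Delta(\R^n)\geq m^{1/p-1/2}\geq m^{r/2}\geq n^{1/(4L^7\ln\ln n)}\geq n^{c\varepsilon^{14}/\ln\ln n}.
\]
\end{proof}

\end{document}
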